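# Learnability Implies Data Compression When the Speed of Learning Depends on the Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Littlestone and Warmuth showed that compression to a bounded kernel is sufficient for learning, and asked whether it is necessary. They also proposed a broader notion of learnability, in which the sample size may depend on the concept and on the distribution. We prove that compression is necessary in this broader model, where the Vapnik-Chervonenkis dimension may be infinite. A Borel class of concepts is learnable with a polynomial number of observations if and only if it has a compression scheme whose kernel size stays bounded along every sequence of observations. The scheme uses no additional information and misses no sample point. For every other class the compressed sample must grow almost linearly, even if additional information and missed points are allowed.

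We characterize the compressible classes by a transfinite construction from classes of finite dimension, and by the absence of a certain infinite tree. We also determine the possible speeds of learning when the target belongs to the class. On a countable domain, the learnable classes are exactly the countable unions of classes of finite dimension.

## 1 INTRODUCTION

A compression scheme selects a subsequence of the sample, the *kernel*, from which all labels of the sample can be reconstructed. Littlestone and Warmuth [LW86] proved that a fixed kernel size guarantees learnability. They asked whether every class of finite Vapnik-Chervonenkis (VC) dimension has such a scheme, and Moran and Yehudayoff [MY16] showed that it does. The size needed for dimension $d$ is now known to be polynomial [C+26], and in fact $O(d^2)$ (see the account in [HS26b]).

The program of [LW86] goes beyond finite dimension. Its Section 4 lets the kernel size depend on the concept, in order to learn arbitrary unions of rectangles. Its last section proposes to let the speed of learning depend on the distribution. It suggests using schemes that are only partly consistent with the sample in that setting. We ask whether compression accounts for everything that is learnable when both relaxations are made.

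We use the following model. The sample domain $X$ is a Polish space. The class is $C=\{\xi_\theta:\theta\in\Theta\}$, where $\Theta$ is a nonempty Polish space and $(\theta,x)\mapsto\xi_\theta(x)\in\{0,1\}$ is Borel. We call such a class *Borel*. Points are drawn independently from a distribution $P$ and labeled by some $\xi\in C$. A learning algorithm is a universally measurable function of a sample and a point. It knows neither $\xi$ nor $P$, and we do not restrict its running time. Consider two requirements on the class.

**(L1)** There is a learning algorithm such that, for each $\xi\in C$ and each $P$, there is a polynomial $p$ with the following property. For all $m\ge p(1/\epsilon,1/\delta)$, the error after $m$ observations exceeds $\epsilon$ with probability at most $\delta$.

**(L2)** There is a learning algorithm whose expected error is $O(1/m)$ for each $\xi\in C$ and each $P$. The constant may depend on $\xi$ and $P$.

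Two existing theories give sufficient conditions. Benedek and Itai [BI94] let the bounds depend on $\xi$ alone, and the learnable classes are then the countable unions of classes of finite dimension. (Dependence on $P$ alone is studied in [HMT25].) Bousquet, Hanneke, Moran, van Handel and Yehudayoff [BHMHY21] allow both dependences. However, they require learning under every labeled distribution for which the *infimum* of the error over $C$ is zero. Their obstruction is a kind of tree, which we now describe.

A *tree of widths* $w_1,w_2,\dots$ is an infinite tree in which each node at level $n$ carries $w_n$ points of $X$ and has one child for each of the $2^{w_n}$ labelings of these points. A branch thus spells out an infinite sequence of observations. The tree is a *Littlestone tree* if $w_n=1$, and a *VCL tree* if $w_n=n$. We call it *realizable* if every finite part of every branch is consistent with a concept of $C$. We call it *full* if every entire branch is consistent with a concept of $C$.

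It is shown in [BHMHY21] that (L2) holds if there is no realizable VCL tree. This condition is not necessary in our model. Finite unions of rectangles have a realizable VCL tree, and yet they are learned in [LW86]. The condition of [BI94] is not necessary either, as an example in Section 3 shows.

Our main result, Theorem 6.3, is that for a Borel class both (L1) and (L2) are equivalent to each of the following.

**(K1)** There is a compression scheme whose kernel size is bounded along every infinite sequence of observations labeled by a concept of $C$. The bound may depend on the sequence.

**(K2)** There are a function $\varphi(m)=o(m)$ and a scheme, which may use additional bits and miss sample points, with the following property. For each $\xi\in C$ and each $P$, almost surely the numbers of kernel points, bits and missed points add up to at most $\varphi(m)$ for all large $m$.

**(T)** The class has no full VCL tree.

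Thus compression to $m/\log\log m$ points implies compression to a bounded number, and partial consistency is never needed.

The difficulty is that the argument of [BHMHY21] produces a class of *partial* concepts of finite dimension. Boosting compresses such a class to $O(\log m)$ points, but bounded compression is in general impossible for it [AHHM21]. We measure dimension modulo an ideal of negligible sets of concepts. A set that is not negligible stays so under at least one of the two labels of any new point, and this keeps the concepts total. To obtain trees whose branches lie in $C$ itself we use the unfolding technique of descriptive set theory ([K95], Section 21; compare [S94]).

**Notation** Observations are elements of $Z=X\times\{0,1\}$, and samples are finite sequences of observations. The concatenation of samples $s$ and $t$ is $st$. For $V\subseteq\Theta$, we write $V(t)$ for the set of $\theta\in V$ such that $\xi_\theta$ is consistent with $t$. A sample $t$ is *realizable* if $\Theta(t)\neq\emptyset$. A labeling of a tuple or of a finite set is identified with the corresponding sample.

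## 2 THE COMPRESSION SCHEME

We use the basic scheme of [LW86], except that the kernel size may vary. It consists of mappings $\kappa$ and $\rho$ such that, for every realizable sample $t$:

**(C1)** $\kappa(t)$ is a subsequence of $t$.

**(C2)** $\rho(\kappa(t),x)=y$ for every observation $(x,y)$ of $t$.

An *ideal* is a family of subsets of $\Theta$ that contains $\emptyset$ and is closed under subsets and finite unions. A *$\sigma$-ideal* is also closed under countable unions. A set $W$ *shatters* a tuple of points *modulo* the ideal $I$ if $W(t)\notin I$ for every labeling $t$ of the tuple. It has *dimension at most $d$ modulo $I$* if it shatters no tuple longer than $d$. For $I=\{\emptyset\}$ this is the VC dimension.

We first need a fact about finite classes. A *teaching set* for $f\in F\subseteq\{0,1\}^A$ is a set of observations with which $f$, and no other member of $F$, is consistent. The following lemma is the argument of Eshel and Kaplan [EK21], which builds on [MY16].

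**Lemma 2.1:** For every $d$ there is a $K=K(d)$ with the following property. Let $A$ be finite, let $F\subseteq\{0,1\}^A$ have VC dimension at most $d$, and let $f^*\in F$. Then $f^*$ is the strict majority of a list of at most $K$ members of $F$, each having a teaching set of size at most $K$.

**Proof:** The constants below depend only on $d$. Let $\mu$ be a distribution on $A$. By the $\epsilon$-net theorem [HW87], there is a set of at most $K_1$ points such that every member of $F$ agreeing with $f^*$ on them has $\mu$-error at most $1/3$. By [CCT16], the subclass of these members contains one that has a teaching set of size at most $K_2$ within the subclass. This member has a teaching set of size at most $K_1+K_2$ in $F$.

The minimax theorem now gives a distribution on the members having such teaching sets, under which each point of $A$ is mislabeled with probability at most $1/3$. The dual class has VC dimension less than $2^{d+1}$ [A83]. So this distribution has a $1/8$-approximation of size at most $K_3$ [VC71]. Since $1/3+1/8<1/2$, the approximation is the required list. □

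An *address* is a pair $(s,j)$ consisting of a sample and a natural number. A *context* is a pair $(W,I)$ consisting of a subset of $\Theta$ and an ideal. Suppose that a context has been assigned to every address. We say that an infinite sequence of observations is *covered* by the address $(s,j)$, with context $(W,I)$, if:

- $s$ is a prefix of the sequence;
- $W$ has finite dimension modulo $I$;
- $W(t)\notin I$ for every prefix $t$ of the sequence.

**Theorem 2.2:** For every assignment of contexts to addresses there is a scheme satisfying (C1) and (C2) whose kernel size is bounded along every covered sequence. The bound depends only on the length of $s$, on $j$, and on the dimension of $W$ modulo $I$.

**Proof:** For a context $(W,I)$ and a sample $v$, define
$$g_v(x)=1\quad\text{if and only if}\quad W\big(v\,(x,1)\big)\notin I .$$
Let a sequence be covered by $(s,j)$, with context $(W,I)$ and dimension at most $d$. Let $t$ be a prefix of the sequence, and let $A$ be the set of its points. Put
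$$F=\{f\in\{0,1\}^A: W(f)\notin I\}.$$
This class contains the true labeling and has VC dimension at most $d$.

Let $v$ be a teaching set for $f\in F$, and let $x\in A$. The set $W(v\,(x,1))$ is the union of the finitely many sets $W(f')$, where $f'\in\{0,1\}^A$ is consistent with $v$ and $f'(x)=1$. The union lies outside $I$ exactly when one such $f'$ belongs to $F$, that is, when $f(x)=1$. Thus $g_v=f$ on $A$. By Lemma 2.1, the labels of $t$ are given by the majority of $g_{v_1},\dots,g_{v_r}$, where $r\le K$ and each $v_i$ labels at most $K$ points of $t$.

It remains to convey $j,s,v_1,\dots,v_r$ by a bare subsequence. A *pointer* is a nonzero integer. For $a>0$, the pointer $a$ refers to the $a$-th point of the kernel, and $-a$ refers to the $a$-th point from its end. A *program* consists of a number $j$ and finitely many finite lists of pairs (pointer, label). Applied to a kernel, the lists become samples $s,v_1,\dots,v_r$. The program outputs the majority of the $g_{v_i}$ in the context of $(s,j)$. It outputs $0$ in case of a tie or of a pointer out of range.

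There are countably many programs. Fix an enumeration $\pi_0,\pi_1,\dots$ in which each appears infinitely often. On a kernel of length $n$, let $\rho$ return the label of $x$ if $x$ occurs in the kernel, and the output of $\pi_n$ otherwise. Let $\kappa(t)$ be the first of the shortest subsequences of $t$ that satisfy (C2). One exists, since $t$ itself satisfies (C2).

We now bound the length of $\kappa(t)$. Let $w=|s|+K^2$. Consider the programs with the given $j$, with a first list of length $|s|$, and with at most $K$ further lists, each of length at most $K$. Only finitely many of them have pointers bounded in absolute value by a given number. Put $B_0=w$. Choose $B_{i+1}\ge B_i+w$ so that each such program with pointers bounded by $B_i$ equals $\pi_n$ for some $n\in[B_i+w,B_{i+1}]$.

We claim that $|\kappa(t)|\le B_{w+1}$. We may assume that $t$ is longer than this, so that it begins with $s$. The points of $s,v_1,\dots,v_r$ can be found at a set of at most $w$ positions in $t$. One of the $w+1$ intervals $(B_i,B_{i+1}]$, $0\le i\le w$, contains none of these positions. Let $e\le w$ of the positions lie beyond that interval. Refer to these by the pointers $-e,\dots,-1$, and to the other positions by positive pointers. The resulting program is $\pi_n$ for some $n\in[B_i+w,B_{i+1}]$.

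Keep the first $n-e$ observations of $t$ and the $e$ late ones. Since $B_i\le n-e\le B_{i+1}$, this subsequence has length $n$, and every pointer refers to the intended point. It therefore satisfies (C2). □

**Remark:** For uniform bounds on finite domains, additional information can be removed at the cost of a constant factor ([HS26a], Lemma 50). The encoding above is less economical, but it needs no bound in advance.

## 3 DEPENDENCE OF THE KERNEL SIZE ON THE SEQUENCE

We define an increasing hierarchy of $\sigma$-ideals on $\Theta$. Let $I_0=\{\emptyset\}$. For an ordinal $\alpha>0$, let $I_\alpha$ consist of the countable unions of sets each of which has finite dimension modulo $I_\beta$ for some $\beta<\alpha$. We call the class *reducible* if $\Theta\in I_\alpha$ for some $\alpha$. The classes with $\Theta\in I_1$ are those of [BI94].

**Theorem 3.1:** Every reducible class satisfies (K1).

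**Proof:** For nonempty $V\subseteq\Theta$, let $\alpha(V)\ge1$ be the least ordinal with $V\in I_{\alpha(V)}$. Fix a decomposition $V=\bigcup_j V^j$ and ordinals $\beta(V,j)<\alpha(V)$ such that $V^j$ has finite dimension modulo $I_{\beta(V,j)}$.

Read the number in an address $(s,j)$ as the code of a finite list $(j_0,\ell_1,j_1,\dots,\ell_e,j_e)$. Let $s_i$ consist of the first $\ell_i$ observations of $s$. Define
$$V_0=\Theta,\qquad W_i=V_i^{\,j_i},\qquad \beta_i=\beta(V_i,j_i),\qquad V_{i+1}=W_i(s_{i+1}).$$
Assign the context $(W_e,I_{\beta_e})$ to the address. If a step is undefined, assign $(\emptyset,I_0)$.

By Theorem 2.2 it suffices to cover every sequence labeled by some $\xi_\theta$. Choose $j_0$ with $\theta\in W_0$. Suppose that $W_i$ has been chosen and contains $\theta$. If $W_i(t)\notin I_{\beta_i}$ for all prefixes $t$, stop. Otherwise let $s_{i+1}$ be a prefix with $V_{i+1}=W_i(s_{i+1})\in I_{\beta_i}$. This set contains $\theta$, so we can choose $j_{i+1}$ with $\theta\in W_{i+1}$. We have
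$$\beta_{i+1}<\alpha(V_{i+1})\le\beta_i .$$
The process therefore stops. The longest prefix used, together with the code of the choices made, is an address that covers the sequence. □

The next theorem identifies the first level of the hierarchy.

**Theorem 3.2:** There is a scheme whose kernel size is bounded in terms of the target concept alone if and only if $\Theta\in I_1$. If $X$ is countable, then every reducible class has this property.

**Proof:** If $\Theta\in I_1$, the process above stops at $W_0$. The address and the dimension then depend only on $\theta$, and so does the bound of Theorem 2.2.

Conversely, suppose that the concepts with bound $k$ shatter $n$ points. Distinct labelings of these points have distinct kernels, so $2^n\le(2n+1)^k$. For each $k$, these concepts therefore form a class of finite dimension.

Now let $X$ be countable, and let $V$ have finite dimension modulo $I_1$. Let $N$ be the union of those sets $V(t)$ that belong to $I_1$. There are countably many samples, so $N\in I_1$. If $V\setminus N$ shatters a tuple in the ordinary sense, then $V(t)\not\subseteq N$ for each labeling $t$ of the tuple. So $V$ shatters the tuple modulo $I_1$. Hence $V\setminus N$ has finite VC dimension, and $V\in I_1$. By induction, $I_\alpha=I_1$ for all $\alpha\ge1$. □

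On uncountable domains the higher levels are needed. We use an example from [BHMHY21]. Let the points be finite lists of numbers from $[0,1]$, and let $\xi_\theta(x)=1$ if $\theta$ occurs in $x$. Any $2^n$ distinct concepts shatter some $n$ points. Thus $I_1$ consists of the countable sets, and $\Theta\notin I_1$. But each point is labeled $1$ by only finitely many concepts. So $\Theta$ has dimension zero modulo $I_1$, and $\Theta\in I_2$.

## 4 CLASSES THAT ARE NOT REDUCIBLE

A class that is not reducible contains a realizable VCL tree, as one sees by shattering repeatedly. To make the tree full, we record along each branch increasingly precise evidence that one concept produces all its labels.

The set $G=\{(\theta,(x,y)):\xi_\theta(x)=y\}$ is Borel. It is therefore the image of a continuous map $\psi$ on $\mathbb N^{\mathbb N}$ [K95]. For a finite string $u$ of natural numbers and an observation $z$, let
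$$G_u(z)=\{\theta:(\theta,z)=\psi(a)\text{ for some }a\text{ that begins with }u\}.$$
For the empty string this is $\Theta(z)$. Also $G_u(z)=\bigcup_iG_{ui}(z)$.

Fix widths $w_1,w_2,\dots$ and put $N_n=w_1+\dots+w_n$. A *condition of order $n$* is a pair $p=(s,\bar u)$, where $s=(z_1,\dots,z_{N_n})$ is a sample and $u_1,\dots,u_{N_n}$ are strings of length $n$. Put
$$[p]=\bigcap_i G_{u_i}(z_i).$$
The only condition of order $0$ has $[p]=\Theta$.

Let $t\in Z^{w_{n+1}}$. A condition $q$ of order $n+1$ *extends $p$ by $t$* if its sample is $st$ and its first $N_n$ strings extend those of $p$. There are countably many such $q$, and
$$[p](t)=\bigcup\{[q]: q\text{ extends }p\text{ by }t\}.\tag{1}$$

A *tree of conditions* is a tree of the given widths whose nodes also carry conditions $p$ with $[p]\ne\emptyset$. The root carries the condition of order $0$. The condition at each child extends that of its parent by the corresponding labeling of the parent's points.

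**Lemma 4.1:** Every infinite tree of conditions is full.

**Proof:** Let a branch have conditions $p_0,p_1,\dots$ and observations $z_1,z_2,\dots$. Choose $\theta_n\in[p_n]$. The strings attached to $z_i$ along the branch are initial parts of a single $a_i\in\mathbb N^{\mathbb N}$. For large $n$, the pair $(\theta_n,z_i)$ is the image under $\psi$ of a sequence that agrees with $a_i$ in its first $n$ places. By continuity, $(\theta_n,z_i)\to\psi(a_i)$.

Taking $i=1$ shows that $\theta_n$ converges to some $\theta$. Then $(\theta,z_i)=\psi(a_i)\in G$ for every $i$. So $\xi_\theta$ is consistent with the entire branch. □

**Theorem 4.2:** A Borel class that is not reducible has a full VCL tree.

**Proof:** The ideals $I_\alpha$ increase inside a fixed set, so $I_{\gamma+1}=I_\gamma$ for some $\gamma$. Call this ideal $I$. Every set of finite dimension modulo $I$ belongs to $I$, while $\Theta\notin I$.

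We build a tree of conditions with widths $w_n=n$, keeping $[p]\notin I$ at every node. Let $p$ have order $n$. The set $[p]$ does not have finite dimension modulo $I$, so it shatters some $n+1$ points modulo $I$. Place these points at the node. For each labeling $t$ of them we have $[p](t)\notin I$. Since $I$ is a $\sigma$-ideal, (1) gives an extension $q$ of $p$ by $t$ with $[q]\notin I$. Place $q$ at the child. Lemma 4.1 completes the proof. □

## 5 ADDITIONAL INFORMATION AND MISSED POINTS

We now show that a VCL tree defeats even the relaxed schemes of [LW86]. An *extended scheme* passes a subsequence of the sample and a string of bits to $\rho$, and need not satisfy (C2). Its *cost* on a sample is the kernel size, plus the number of bits, plus the number of observations that are reconstructed incorrectly. The distribution in the next proof is of the kind used in [BHMHY21].

**Theorem 5.1:** Let a realizable VCL tree, a nonnegative function $\varphi(m)=o(m)$, an extended scheme and a learning algorithm be given. Then there are a branch, a distribution on its observations, and sample sizes $m_1<m_2<\cdots$ with the following property. Almost surely, for all large $j$, the cost at size $m_j$ exceeds $\varphi(m_j)$ and the error of the algorithm exceeds $\varphi(m_j)/m_j$.

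**Proof:** Fix the points of an $m$-sample. Its labels are determined by the positions and labels of the kernel, the additional bits, and the positions that are missed. So the number of labelings of cost at most $\varphi(m)$ is at most
$$M(m)=2^{2\varphi(m)+1}\Big(\sum_{i\le\varphi(m)}\binom mi\Big)^2=2^{o(m)}.$$

Let $p_1=1/4$. Given $p_j$, choose $m_j$ larger than its predecessors so that
$$p_jm_j\ge8j,\qquad M(m_j)\le2^{p_jm_j/4},\qquad \varphi(m_j)/m_j<p_j/8 .$$
Put $n_j=2^jm_j^2$ and $p_{j+1}=\min(p_j/2,\ 2^{-j-1}/m_j)$.

Choose the branch by independent fair coin flips. Spread mass $p_j$ evenly over its $n_j$ observations at level $n_j$, and give the remaining mass to the observation at the root. Since the tree is realizable, the points along a branch are distinct.

Consider the first $m_j$ draws.

- The probability that one comes from a level beyond $n_j$ is at most $2p_{j+1}m_j\le2^{-j}$.
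- The probability that a point of level $n_j$ is drawn twice is at most $m_j^2/n_j=2^{-j}$.
- By Chernoff's bound, the probability of fewer than $p_jm_j/2$ draws from level $n_j$ is at most $e^{-j}$.

These events depend only on the levels drawn and the positions within the nodes. Condition on levels and positions that avoid them, and on the labels of the branch before level $n_j$. The sample points are now fixed, and the labels at level $n_j$ are still independent and fair. The cost is therefore at most $\varphi(m_j)$ with probability at most
$$M(m_j)\,2^{-p_jm_j/2}\le2^{-2j}.$$

At least $n_j/2$ points of level $n_j$ have not been drawn, and their labels are independent of the hypothesis. By Hoeffding's inequality, the hypothesis is wrong on at least a quarter of them, except with probability $e^{-n_j/16}\le e^{-j}$. Its error is then at least $p_j/8$.

All the exceptional probabilities are summable. By the Borel-Cantelli lemma and Fubini's theorem, almost every branch has the stated property. □

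If the tree is full, the labels in this theorem are those of a concept of $C$.

## 6 THE SPEED OF LEARNING

The decompositions in Theorem 3.1 were chosen arbitrarily, so its $\rho$ need not be measurable. The generalization bound of [LW86] requires measurability. We therefore construct the learning algorithms separately.

We use two facts from [K95]. Analytic sets are universally measurable (Theorem 21.10). An analytic well-founded relation on a Polish space has countable rank (Theorem 31.1).

A *filter* consists of positive integers $N,w$ and an analytic set $A\subseteq Z^N\times Z^w$. Write $A_s=\{t:(s,t)\in A\}$. Let $Q$ be the distribution of an observation. A sample $s\in Z^N$ is *good* for the filter if $Q^w(A_s)=1$ and no $w$-tuple of points has all its labelings in $A_s$.

**Lemma 6.1:** Suppose that a Borel class has no full tree of widths $w_1,w_2,\dots$. Then there is a countable list of filters, each having one of these widths as its $w$, with the following property. For every $\xi\in C$ and every $P$, some filter in the list has good samples with positive probability.

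**Proof:** Let $E_0$ be the set of conditions with $[p]\neq\emptyset$. A condition $p\in E_\alpha$ of order $n$ belongs to $E_{\alpha+1}$ if there is a $w_{n+1}$-tuple of points such that, for each labeling $t$ of it, some extension of $p$ by $t$ lies in $E_\alpha$. At limit ordinals take intersections. For countable $\alpha$, the set $E_\alpha$ is analytic.

Consider the trees of conditions of finite height, whose leaves carry conditions but no points. Extension by one level is an analytic relation among them. It is well-founded by Lemma 4.1, so it has countable rank.

A tree whose leaves all lie in $E_\alpha$ has rank at least $\alpha$. This follows by induction, since for each $\beta<\alpha$ the tree can be extended to one whose leaves lie in $E_\beta$. Hence there is a countable $\gamma$ such that the condition of order $0$ is not in $E_\gamma$.

For each order $n$, each tuple $\bar u$ of strings and each $\beta<\gamma$, take the filter with $N=N_n$, $w=w_{n+1}$ and
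$$A_s=\{t:\text{ some extension of }(s,\bar u)\text{ by }t\text{ lies in }E_\beta\}.$$
If $n=0$, take $N=1$ and ignore $s$.

Fix $\xi_\theta$ and $P$. Let $\alpha\le\gamma$ be the least ordinal such that, for some $n$ and $\bar u$, the set
$$S=\{s:\ \theta\in[(s,\bar u)]\text{ and }(s,\bar u)\notin E_\alpha\}$$
has positive probability. We have $\alpha\ne0$ by the definition of $E_0$. By countable additivity, $\alpha$ is not a limit. So $\alpha=\beta+1$.

By minimality, almost every $s\in S$ has $(s,\bar u)\in E_\beta\setminus E_{\beta+1}$. For such $s$, no tuple has all its labelings in $A_s$.

If $s\in S$ and $t$ is labeled by $\xi_\theta$, then (1) gives an extension $q$ of $(s,\bar u)$ by $t$ with $\theta\in[q]$. There are countably many choices for the strings of $q$. So minimality also shows that $q\in E_\beta$ for almost all such pairs $(s,t)$. By Fubini's theorem, almost every $s\in S$ is good. □

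**Theorem 6.2:** A Borel class with no full VCL tree satisfies (L2).

**Proof:** We first define a predictor from a filter, a sample $s\in Z^N$, and a training sample of size $m$. If the test point $x$ occurs in the training sample, return its label. Otherwise let $D$ consist of $x$ and the training points. Let $Y$ be the set of labelings of $D$ under which every $w$-tuple of distinct points becomes a member of $A_s$.

If $s$ is good, then $Y$ has VC dimension less than $w$ and almost surely contains the true labeling. By the one-inclusion theorem [HLW94], there is then a rule for guessing one label from the others that errs on at most $w$ points of each member of $Y$. Order $D$ by a fixed Borel linear order and use the first such rule. Return $0$ if there is none.

The predictor depends on finitely many membership tests in an analytic set, so it is universally measurable. For good $s$, its expected error is at most $w/(m+1)$ by exchangeability.

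Now split the sample into three parts of size $m$, discarding at most two observations. For $i,j\le m$, let $h_{ij}$ be the predictor that uses filter $j$, takes as $s$ the $i$-th block of the appropriate length in the first part, and is trained on the second part. It is defined if that block exists. Let $e_{ij}$ be its error, and let $M_{ij}$ be its number of mistakes on the third part. Output the predictor that minimizes $M_{ij}+2\ln(ij)$.

Condition on the first two parts. Since $1-e^{-1}\ge 1/2$, we have $\mathbb E\exp(-M_{ij})\le\exp(-me_{ij}/2)$. Thus
$$\mathbb E\sum_{i,j}\exp\big(me_{ij}/2-M_{ij}-2\ln(ij)\big)\le(\pi^2/6)^2<e .$$
Keep only the term of the selected predictor and apply Jensen's inequality. By the choice of that predictor, its expected error is at most
$$2e_{ij}+\frac{2+4\ln(ij)}m$$
for every pair $(i,j)$ that is defined.

By Lemma 6.1, some filter $j$ has good samples with probability $p>0$. Let $i$ be the number of its first good block. This is a geometric random variable, so $\mathbb E\ln i\le\ln(1/p)$. For $m\ge j$, the expected error of the algorithm is at most
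$$\frac{2w+2+4\ln(j/p)}{m}+(1-p)^{\lfloor m/N\rfloor}.\qquad\square$$

We can now prove the main result.

**Theorem 6.3:** For a Borel class, the conditions (L1), (L2), (K1), (K2), (T) and reducibility are all equivalent. If $X$ is countable, they hold exactly when the class is a countable union of classes of finite VC dimension.

**Proof:** Condition (T) implies reducibility by Theorem 4.2. Reducibility implies (K1) by Theorem 3.1, and (K1) implies (K2) with $\varphi(m)=\sqrt m$. Condition (K2) implies (T) by Theorem 5.1.

Next, (T) implies (L2) by Theorem 6.2, and (L2) implies (L1) by Markov's inequality. Under (L1), the error exceeds $1/\ln(m+1)$ with probability at most $1/2$ for all large $m$. Theorem 5.1 with $\varphi(m)=m/\ln(m+1)$ then gives (T).

The last assertion follows from Theorem 3.2. □

The same lemma determines when learning can be faster than $1/m$. The next theorem is the counterpart, for targets in the class, of the trichotomy of [BHMHY21]. Its lower bounds follow the arguments of that paper.

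**Theorem 6.4:** Let $C$ be a Borel class.

(a) If there is no full Littlestone tree, then some algorithm has exponentially decreasing expected error for every $\xi\in C$ and every $P$.

(b) If there is a full Littlestone tree but no full VCL tree, then (L2) holds. Every algorithm has expected error at least $1/(20m)$ for infinitely many $m$, for some $\xi\in C$ and some $P$.

(c) If there is a full VCL tree, then no algorithm and no function $r(m)\to0$ give expected error $O(r(m))$ for all $\xi\in C$ and all $P$.

**Proof:** For (a), use Lemma 6.1 with all widths equal to $1$. A filter and a sample $s$ give the hypothesis that labels $x$ with $1$ exactly when $(x,1)\in A_s$. Its error is zero if $s$ is good.

Split the sample into two parts of size $m$. For each filter $j\le m$, cut the first part into as many blocks of the appropriate length as possible, say $b_j$. Give the hypothesis of each block the weight $2^{-j}/b_j$. Discard the hypotheses that err on the second part, and output the weighted majority of the others.

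Let filter $j^*$ have good samples with probability $p>0$, and put $\lambda=2^{-j^*}p/8$. Choose $J\ge j^*$ with $2^{-J}\le\lambda$. Choose $\eta>0$ so that, for each $j\le J$, a block gives an error in $(0,\eta]$ with probability at most $\lambda$. By Hoeffding's inequality and the union bound, the following hold except with exponentially small probability.

- At least a fraction $p/2$ of the blocks of filter $j^*$ are good.
- For each $j\le J$, at most a fraction $2\lambda$ of the blocks give an error in $(0,\eta]$.
- For each $j\le J$, all hypotheses with error above $\eta$ are discarded.

The remaining hypotheses of error zero then have weight at least $4\lambda$, and the others have weight at most $3\lambda$. So the majority has error zero.

For (b), choose a uniformly random branch of the Littlestone tree, and give mass $2^{-k}$ to its observation at level $k$. Let $m=2^{k-2}$. With probability at least $1/2$, no draw has level $k$ or more. So the hypothesis is wrong at the point of level $k$ with probability at least $1/4$.

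By Fatou's lemma there is a branch for which this probability, conditional on the branch, exceeds $1/5$ for infinitely many $k$. The branch is labeled by a concept of $C$, and the point has mass $1/(4m)$. The upper bound is Theorem 6.2.

Part (c) follows from Theorem 5.1 with $\varphi(m)=m\sqrt{r(m)}$. □

## 7 TARGETS OUTSIDE THE CLASS

We now turn to the model of [BHMHY21], where the infimum of the error over $C$ is zero but need not be attained. Almost surely, every prefix of the sequence of observations is then realizable. We call such a sequence *finitely realizable*. Compression is necessary in this model as well, and here we obtain a measurable scheme.

**Theorem 7.1:** A Borel class has a scheme whose kernel size is bounded along every finitely realizable sequence if and only if it has no realizable VCL tree. In that case $\kappa$ and $\rho$ can be taken to be universally measurable.

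**Proof:** Necessity follows from Theorem 5.1. For sufficiency we use a hierarchy without countable unions. Let $J_0=\{\emptyset\}$. Let $J_{\alpha+1}$ consist of the sets of finite dimension modulo $J_\alpha$, and take unions at limit ordinals.

These families are ideals. Indeed, suppose that neither $V_0$ nor $V_1$ shatters $n$ points modulo $J_\alpha$. Given $2n$ points, choose labelings $t_0$ and $t_1$ of the two halves with $V_i(t_i)\in J_\alpha$. Then $(V_0\cup V_1)(t_0t_1)\in J_\alpha$.

Let $R_\alpha=\{s:\Theta(s)\notin J_\alpha\}$. A sample $s$ lies in $R_{\alpha+1}$ exactly when, for every $n$, some $n$-tuple of points has $st\in R_\alpha$ for all its labelings $t$. Thus $R_\alpha$ is analytic for countable $\alpha$.

Extension by one level is an analytic well-founded relation on the realizable VCL trees of finite height. As in Lemma 6.1, a tree whose branches all lie in $R_\alpha$ has rank at least $\alpha$. Hence $\Theta\in J_\gamma$ for some countable $\gamma$. For a realizable $s$, let $r(s)<\gamma$ be the largest ordinal with $s\in R_{r(s)}$.

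Assign the context $(\Theta(s),J_{r(s)})$ to $(s,j)$ if $s$ is realizable, and $(\emptyset,J_0)$ otherwise. Since $\Theta(s)\in J_{r(s)+1}$, the set $\Theta(s)$ has finite dimension modulo $J_{r(s)}$. Along a finitely realizable sequence, the value of $r$ on the prefixes does not increase. It is therefore constant from some prefix $s$ on, and $(s,0)$ covers the sequence. Theorem 2.2 now gives the scheme.

In this context $g_v(x)=1$ exactly when, for some $\alpha<\gamma$, we have $s\in R_\alpha\setminus R_{\alpha+1}$ and $s\,v\,(x,1)\in R_\alpha$. Hence $\rho$ is measurable for the $\sigma$-algebra generated by the analytic sets. So is $\kappa$, which is defined by finitely many evaluations of $\rho$. □

**Remark:** This scheme supplies an empirical test of the kind proposed at the end of [LW86]. Let $k$ be the observed kernel size. Apply Theorem 2.1 of [LW86] to each pair $k<m$ and add the probabilities. With probability at least $1-\delta$, the error is at most
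$$\frac{k\ln m+\ln\big((m+1)^3/\delta\big)}{m-k}$$
for all $m$ at which $k<m$. The learner can evaluate this bound without knowing the distribution, and stop when it is small enough. Since $k$ stays bounded, the bound is almost surely $O(\ln m/m)$.

## 8 DISCUSSION AND OPEN PROBLEMS

For Borel classes, bounded compression characterizes learnability at each of the three levels of uniformity considered in [LW86]. A fixed bound, with bounded additional information, corresponds to finite dimension [MY16]. A bound depending on the concept corresponds to a countable union of classes of finite dimension. A bound depending on the sequence corresponds to polynomial sample size for every concept and distribution. The last two levels coincide on countable domains, and they can differ when the points are given with arbitrary precision.

Our results concern whether the kernel is bounded. They do not improve the bound for a class of dimension $d$, and they leave open the conjecture that $O(d)$ points suffice [FW95]. They also say nothing about running time.

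The learning algorithms of Section 6 and the scheme of Theorem 7.1 are universally measurable. We do not know whether the scheme of Theorem 3.1 can always be made so for a Borel class. If it can, the empirical test of Section 7 applies to every class that satisfies (L1).
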